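# Convex Codecells Are Asymptotically Optimal for Multiple Description Scalar Quantization at High Loss Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the high-resolution distortion of the best $L$-description scalar quantizer, over all encoders, index assignments and decoders, when descriptions are lost often enough. The channels are symmetric, the distortion is the $r$-th power error with $r\ge1$, and the source has a pdf and a finite moment of order greater than $r$. Suppose that a given description, when it arrives, is the only one to arrive with probability at least $1/(2^r+1)$. Then quantizers with convex codecells are asymptotically optimal at fixed rate, and we obtain an exact Panter–Dite formula. For squared error, under the same channel condition and standard entropy assumptions on the source, staggered uniform quantizers are asymptotically optimal with entropy coding.**

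**For two fixed-rate descriptions, squared error and independent losses, we show that convex codecells are asymptotically optimal exactly when the loss rate is at least a source-independent value $p^*$, with $0.0666<p^*\le1/9$. For $L$ fixed-rate descriptions with independent losses, convexity is asymptotically optimal or suboptimal according as the probability of losing all descriptions is above or below two positive constants that do not depend on $L$.**

***Index Terms*—Multiple description quantization, convexity of quantizer cells, high-resolution analysis, index assignment, converse theorem.**

## I. Introduction

Multiple description scalar quantization (MDSQ) was introduced by Vaishampayan [3], with an entropy-constrained version in [4]. Its design is difficult because a codecell of a side quantizer need not be an interval. The index assignment, which specifies how the side codecells interlock, is a combinatorial object that must be optimized together with the thresholds.

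Efficient globally optimal design becomes possible if the side codecells are required to be convex [1], [7], but this requirement can increase the distortion [8]. Dumitrescu and Wu [1] asked when it is harmless at high rates. For two descriptions and squared error, they argued that a loss rate of at least $1/9$ suffices. Their argument compares convex quantizers with one family of index assignments, using the approximations of [5]. It gives no bound for quantizers outside that family.

The missing ingredient is a converse. For one description, the Panter–Dite and Gish–Pierce formulas give the best asymptotic distortion of any scalar quantizer [11]–[13]. For several descriptions, the known high-resolution formulas describe particular constructions or classes. To our knowledge, no matching lower bound over all scalar quantizers has been proved for independent losses at any fixed loss rate in $(0,1)$.

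This paper proves such a bound for any number $L$ of descriptions. Consider independent losses of rate $p$ and a source pdf $f$ with a finite moment of order greater than $r\ge1$. If $p^{L-1}\ge1/(2^r+1)$, the least expected $r$-th power error with $K$ codecells per description is asymptotic to

$$\frac{1-p}{(r+1)(2LK)^r}\sum_{j=1}^{L}p^{j-1}\big(j^{r+1}-(j-1)^{r+1}\big)\Big(\int f^{1/(r+1)}\Big)^{r+1},$$

and convex codecells attain it. Here the fixed contribution of the event that nothing arrives is omitted. For squared error we prove an entropy-coded counterpart under the same channel condition. For two fixed-rate descriptions and squared error, a second argument extends the range to $p\ge1/9$. This establishes the prediction of [1] against all quantizers. We also show that some lower bound on the loss rate is necessary.

The method avoids enumerating index assignments. We bound the distortion of each joint decoder in terms of the pairs of source values that it cannot distinguish. A tangent-line inequality then splits the total into one term per side codecell, and a rearrangement inequality shows that each term is smallest for an interval.

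Section II formulates the problem and reviews earlier results. Sections III and IV prove lower bounds for the uniform source at every rate. Section V passes to general sources, Section VI treats low loss rates, and Section VII concludes.

## II. Problem Formulation and Existing Results

Fix $L\ge2$ and $r\ge1$. An $L$-description scalar quantizer $\mathbf Q$ has measurable side encoders $i_1,\dots,i_L$ with countable ranges, and a decoder $g_A$ for each nonempty $A\subset\{1,\dots,L\}$. Its outputs are $Q_A(x)=g_A((i_k(x))_{k\in A})$. The level sets of $i_k$ are the *side codecells*, and those of $(i_k)_{k\in A}$ are the *joint codecells* of $A$. We call $\mathbf Q$ *convex* if every side codecell is an interval. Null sets are ignored, $|S|$ is the Lebesgue measure of $S\subset\mathbf R$, and entropies are in nats.

Each particular set of $j$ descriptions is the received set with probability $\omega_j$, where $\omega_1>0$. Omitting the constant term for the empty set, the expected distortion is

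$$\bar D(\mathbf Q)=\sum_{A\ne\emptyset}\omega_{|A|}\,\mathbb E|X-Q_A(X)|^r .$$

This is homogeneous in the weights, so they need not be normalized. Define

$$\Lambda_m=\sum_{j=1}^m\binom{m-1}{j-1}\omega_j,\qquad 1\le m\le L .$$

The sequence is nondecreasing, $\Lambda_1=\omega_1$, and $\Lambda_L$ is the probability that a given description arrives. For independent losses, $\omega_j=(1-p)^jp^{L-j}$ and $\Lambda_m=(1-p)p^{L-m}$.

The *staggered uniform quantizer* of step $\Delta$ has encoders $i_k(x)=\lfloor x/\Delta-k/L\rfloor$ and reproduces each joint codecell by its midpoint. As shown in Section III, its weighted error averaged over a period is $c\Delta^r$, where

$$c=\frac{1}{(r+1)(2L)^r}\sum_{j=1}^L\Lambda_{L+1-j}\big(j^{r+1}-(j-1)^{r+1}\big).\tag{1}$$

Our optimality results assume one of the following conditions:

$$\Lambda_L\le(2^r+1)\,\omega_1,\tag{2}$$

$$L=2,\quad r=2,\quad \omega_2\le8\omega_1.\tag{3}$$

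For independent losses these read $p^{L-1}\ge1/(2^r+1)$ and $p\ge1/9$, respectively.

For $L=2$, the constant (1) was derived for convex companding quantizers in [1, Appendix B]. The comparison in [1, Section VII] predicts that convexity is harmless when $\omega_2\le2^{r+1}\omega_1$. Condition (3) is this prediction for $r=2$. For other $r$, condition (2) covers $\omega_2\le2^r\omega_1$.

Other optimality results concern restricted classes or different criteria. The optimal index assignment among convex symmetric quantizers was found in [2], which also proves the asymptotic optimality of convex codecells for multiresolution quantizers. In [9] the index assignment is optimized for fixed translated lattice codebooks and averaging decoders. In [10] the criterion is the worst-case spread of indices. The constructions of [6] improve on those analyzed in [5] by using unequal central codecells, which shows that a converse cannot assume a uniform central quantizer.

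## III. A Lower Bound for the Uniform Source

For a set $S$ of finite measure and $t>0$, let

$$h_S(t)=|\{x\in S:\ x+t\in S\}| .$$

An interval of length $s$ has $h_S(t)=(s-t)_+$. We write $d(t^r)$ for $rt^{r-1}dt$. The following two lemmas are proved in Appendix A.

**Lemma 1.** For every set $Z$ of finite measure and every real $a$,

$$\int_Z|x-a|^rdx\ge2^{-r}\int_0^\infty h_Z(t)\,d(t^r),$$

with equality if $Z$ is an interval with midpoint $a$.

**Lemma 2.** For every set $S$ of finite measure $s$ and every real $a$,

$$\int_S|x-a|^rdx\ge\frac{s^{r+1}}{2^r(r+1)}+\int_0^\infty\big((s-t)_+-h_S(t)\big)_+\,d(t^r).$$

Lemma 1 shows that a joint decoder pays for the pairs it cannot separate. A nonconvex side codecell may separate more nearby pairs than an interval does, and so help the joint decoders. Lemma 2 bounds this advantage by the excess distortion of the side codecell itself.

For $t\in(\frac{j-1}L,\frac jL]$, put $\lambda(t)=\Lambda_{L+1-j}$. Define also

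$$\eta(t)=\lambda(t)-\omega_1,\qquad b(t)=L\int_t^1\lambda(u)\,du,\qquad b_m=\sum_{j=1}^m\Lambda_j=\sum_{j=1}^m\binom mj\omega_j .$$

Thus $b_m$ is the total weight of the nonempty subsets of $m$ given descriptions, with $b_0=0$. The piecewise linear interpolant of $m\mapsto b_m$ is convex. At $L(1-t)$ it has value $b(t)$ and a supporting line of slope $\lambda(t)$. Hence, for $0\le m\le L$ and $0<t<1$,

$$b_m\ge b(t)+\lambda(t)\big(m-L(1-t)\big),\tag{4}$$

with equality if $m$ is the floor or ceiling of $L(1-t)$. A similar use of convexity in an integer count is familiar from one-dimensional ground-state problems [15]. Interchanging integrals in the definition of $b$ gives

$$2^{-r}\int_0^1b(t)\,d(t^r)=2^{-r}L\int_0^1\lambda(t)\,t^rdt=c .\tag{5}$$

Let $M(x,t)$ be the number of descriptions in which $x$ and $x+t$ have the same index. For the staggered quantizer of step 1 and $t<1$, this number is the floor or ceiling of $L(1-t)$, and its mean over a period is $L(1-t)$. The equality cases of Lemma 1 and (4), together with (5), show that the mean weighted error is $c$, as claimed in Section II.

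**Proposition 1.** Let $X$ be uniform on $[0,1]$.

i) Suppose that (2) holds or that $\mathbf Q$ is convex. If the $L$ side quantizers have $n$ codecells in total, then $\bar D(\mathbf Q)\ge c\,(L/n)^r$.

ii) Suppose that $r=2$ and (2) holds. If $R=\frac1L\sum_kH(i_k(X))$ is finite, then $\bar D(\mathbf Q)\ge c\,e^{-2R}$.

*Proof.* Stretch the source interval to $[0,T]$, with $T$ to be chosen. The integral of the weighted error becomes $\mathcal E=T^{r+1}\bar D(\mathbf Q)$. Set $M(x,t)=0$ when $x+t>T$. Below, $S$ ranges over the side codecells of all descriptions, $s=|S|$, and $a_S$ is the side reproduction value of $S$. Then

$$\sum_Ss=LT,\qquad \int_0^TM(x,t)\,dx=\sum_Sh_S(t).$$

The sets $A$ with $|A|\ge2$ that fail to separate $x$ from $x+t$ have total weight $b_M-\omega_1M$. Apply Lemma 1 to all their joint codecells and discard $t>1$. Then apply (4). Their contribution to $\mathcal E$ is at least

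$$2^{-r}\int_0^1\!\int_0^T\big[b(t)-L\lambda(t)(1-t)+\eta(t)M(x,t)\big]\,dx\,d(t^r).\tag{6}$$

Define the convex function

$$F(s)=2^{-r}\Big[\frac{\omega_1s^{r+1}}{r+1}+\int_0^1\eta(t)(s-t)_+\,d(t^r)\Big],$$

and note that $F(1)=2^{-r}\int_0^1\lambda(t)(1-t)\,d(t^r)$. Adding the side distortions to (6) and using (5), we get

$$\mathcal E\ge cT-LTF(1)+\sum_S\Big[\omega_1\int_S|x-a_S|^rdx+2^{-r}\int_0^1\eta(t)h_S(t)\,d(t^r)\Big].$$

Condition (2) says that $0\le2^{-r}\eta\le\omega_1$. By Lemma 2, each bracket is then at least $F(s)$. If $\mathbf Q$ is convex, the same holds without (2), since $h_S(t)=(s-t)_+$. In both cases

$$\mathcal E\ge cT+\sum_S\big[F(s)-sF(1)\big].\tag{7}$$

For i), take $T=n/L$. The average of $s$ is 1, so the sum in (7) is nonnegative by Jensen's inequality.

For ii), take $T=e^R$. Then $\sum_Ss\ln s=LT(\ln T-R)=0$. Lemma 3 in Appendix A gives a constant $\gamma$ such that $F(s)-sF(1)\ge\gamma s\ln s$ for all $s>0$. The sum is again nonnegative.

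In either case $\bar D(\mathbf Q)\ge cT^{-r}$. □

The bound is nearly attained at every rate. On $[0,1]$, the staggered quantizer of step $1/(K-1)$ has at most $K$ codecells per description. Under (2), the optimal $K$-level distortion therefore lies between $cK^{-r}$ and $c(K-1)^{-r}$.

## IV. Two Descriptions with Squared Error

When $L=r=2$, we have $c=(8\omega_1+\omega_2)/48$, and (2) requires $\omega_2\le4\omega_1$. We gain a factor of two by counting only the pairs of source values across which an index increases.

**Proposition 2.** Proposition 1 i) also holds under (3).

*Proof.* Both sides of the inequality are linear in the weights, and the case $\omega_2=0$ is covered by Proposition 1. So assume $\omega_1=1$ and $\omega_2=8$. Stretch the source interval to $\Omega=[0,T]$ with $T=n$. We must show that $\mathcal E\ge4T/3$.

Number the side reproduction values so that $u_1\le u_2\le\cdots$ and $v_1\le v_2\le\cdots$. Replace each central codecell, that is, each joint codecell $(i,j)$ of the two descriptions, by an interval of the same measure. Lay these intervals out in order of nondecreasing $u_i+v_j$, breaking ties by $i+j$. Keep the side reproduction values and use midpoints centrally.

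The central distortion does not increase, by Lemma 2. The sum of the side distortions depends on the layout only through $-2\int_\Omega x\,(u_{i_1(x)}+v_{i_2(x)})\,dx$, which the sorted layout minimizes. We may therefore assume this layout. It has the property that

$$x<y\text{ in different central codecells}\ \Longrightarrow\ i_1(x)<i_1(y)\ \text{ or }\ i_2(x)<i_2(y).\tag{8}$$

Let $\kappa(t)=2t$ for $0<t\le1$ and $\kappa(t)=0$ otherwise, and define

$$P(U,V)=\int_U\int_V\kappa(y-x)\,dy\,dx .$$

Extend both encoders by $-\infty$ to the left of $\Omega$ and $+\infty$ to its right. For a side codecell $S$, let $S^>$ and $S^<$ be the sets where its encoder takes larger and smaller values. Put

$$W(S)=P(S,S^>)+P(S^<,S).$$

With $Z$ ranging over the central codecells, we claim that

$$2T=P(\Omega,\mathbf R)+P(\mathbf R,\Omega)\le2\sum_ZP(Z,Z)+\sum_SW(S).\tag{9}$$

A pair of points of $\Omega$ is counted twice on the left. If the points share a central codecell, the first sum counts the pair twice. Otherwise, by (8), some index increases across the pair, and the second sum counts it for each of the two side codecells involved. A pair with exactly one point in $\Omega$ is counted once on the left and twice on the right. This proves (9).

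By Lemma 1, the weighted central distortion is at least $2\sum_ZP(Z,Z)$. Lemma 4 in Appendix A states that

$$W(S)\le\frac83+\int_S\big((x-a_S)^2-1\big)dx .$$

Combining these facts with (9),

$$\mathcal E\ge2T+\sum_S\Big[\int_S(x-a_S)^2dx-W(S)\Big]\ge2T+\sum_S\Big(|S|-\frac83\Big)=\frac{4T}3 .\qquad\square$$

## V. Exact Distortion at High Resolution

Let $\bar D_K$ be the infimum of $\bar D(\mathbf Q)$ over quantizers with at most $K$ codecells per description. Let $\bar D_K^{\rm cx}$ be the infimum over the convex ones. Write $\|f\|=(\int f^{1/(r+1)})^{r+1}$ and define

$$C=\inf_{\mathbf Q}\,(n/L)^r\bar D(\mathbf Q),\tag{10}$$

where the source is uniform on $[0,1]$ and $n$ is the total number of side codecells of $\mathbf Q$.

The staggered quantizers show that $C\le c$. By Proposition 1, the infimum (10) restricted to convex quantizers equals $c$. By Propositions 1 and 2, $C=c$ under either (2) or (3). The next two theorems are proved in Appendix B.

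**Theorem 1.** Let $X$ have pdf $f$ and a finite moment of some order greater than $r$. For all weights with $\omega_1>0$,

$$\lim_{K\to\infty}K^r\bar D_K=C\|f\|,\qquad\lim_{K\to\infty}K^r\bar D^{\rm cx}_K=c\|f\| .$$

If (2) or (3) holds, both limits equal $c\|f\|$, with $c$ given by (1).

In particular, the asymptotic cost of convexity is a factor $c/C$ that does not depend on the source. For two independent channels with $p\ge1/9$ and squared error, the best quantizer of any kind satisfies

$$\bar D_K\sim\frac{(1-p)(1+7p)}{48K^2}\Big(\int f^{1/3}\Big)^3 .$$

For entropy coding, let $\bar D^{\rm ec}(R)$ be the infimum of $\bar D(\mathbf Q)$ subject to $\frac1L\sum_kH(i_k(X))\le R$. The individual rates may be unequal.

**Theorem 2.** Let $r=2$ and assume (2). Let $X$ have pdf $f$, with $\mathbb E|\ln f(X)|<\infty$ and $H(\lfloor X\rfloor)<\infty$. If $h(X)$ denotes the differential entropy, then

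$$\lim_{R\to\infty}e^{2R}\bar D^{\rm ec}(R)=c\,e^{2h(X)},$$

and staggered uniform quantizers attain this limit.

## VI. When Convexity Precludes Optimality

Neither (2) nor (3) is claimed to be necessary. The following theorem shows that some such condition is needed. By Theorem 1, it applies to every source considered there.

**Theorem 3.**

i) For $L=r=2$ there is a number $\rho^*$, with $8\le\rho^*<14.003$, such that $C=c$ if and only if $\omega_2/\omega_1\le\rho^*$. For independent losses this means $p\ge p^*$, where $0.0666<p^*\le1/9$.

ii) For independent losses with $0<p<1$, put $\varepsilon=p^L$. If $\varepsilon\ge1/(2^r+1)$, then $C=c$. For every $\varepsilon$ and $L$,

$$\frac Cc\le\frac{3\cdot2^r(r+1)\,\varepsilon^{1/6}\ln^r(1/\varepsilon)}{(1-\varepsilon)^{r+1}} .$$

Thus $c/C\to\infty$ as $\varepsilon\to0$, uniformly in $L$.

*Proof.* i) Set $\omega_1=1$ and $\omega_2=\rho$. As an infimum of affine functions, $C$ is concave in $\rho$. Hence $C-c$ is concave and nonpositive, and it vanishes on $[0,8]$. Its zero set is therefore an interval $[0,\rho^*]$, once we show that it is bounded.

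Assign the following index pairs to consecutive intervals. Repeat the pattern with period 168, adding $(4,4)$ to the pairs in each period.

| Pair | (0,0) | (0,1) | (1,0) | (1,1) | (1,2) | (2,2) | (3,2) | (2,3) | (3,3) | (4,3) |
|---|---|---|---|---|---|---|---|---|---|---|
| Length | 19 | 14 | 14 | 19 | 18 | 19 | 14 | 14 | 19 | 18 |

There are eight side codecells per period. Four are intervals of length 51. Each of the other four consists of intervals of lengths 19 and 14, separated by a gap of 14. With centroid decoding, twelve times the total side error per period is

$$4\cdot51^3+4\Big(19^3+14^3+12\cdot\frac{19\cdot14}{33}\cdot30.5^2\Big)<928939 .$$

Twelve times the central error is $4\cdot19^3+4\cdot14^3+2\cdot18^3=50076$.

The staggered quantizer of step 42 has the same number of side codecells per period. Its corresponding values are $8\cdot42^3=592704$ and $8\cdot21^3=74088$. Using many periods in (10), we conclude that $C<c$ whenever

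$$\rho\ge\frac{928939-592704}{74088-50076}=14.0027\ldots$$

For independent losses, $\rho=(1-p)/p$.

ii) The first assertion follows from $p^{L-1}\ge\varepsilon$.

For the second, let $\lfloor L/2\rfloor$ descriptions carry the first base-$m$ digit of $X\in[0,1]$, and let the others carry the second digit. If both digits arrive, the error is at most $1/(2m^2)$. Otherwise, which happens with probability at most $2p^{\lfloor L/2\rfloor}\le2\varepsilon^{1/3}$, output $1/2$. Taking $m=\lceil\varepsilon^{-1/(6r)}\rceil$ gives

$$C\le2^{-r}\big(m^{-r}+2m^r\varepsilon^{1/3}\big)\le3\varepsilon^{1/6}.$$

When $j\ge1$ descriptions of the staggered quantizer of step 1 arrive, there are $j$ joint codecells per unit length. The mean error is then at least $j^{-r}/(2^r(r+1))$. The expected number of arrivals is $L(1-p)\le\ln(1/\varepsilon)$. Jensen's inequality, conditioned on at least one arrival, yields

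$$c\ge\frac{(1-\varepsilon)^{r+1}}{2^r(r+1)\ln^r(1/\varepsilon)} .\qquad\square$$

## VII. Conclusion

We have found the exact high-resolution distortion of symmetric multiple description scalar quantization under condition (2), for any number of descriptions, and shown that no index assignment improves asymptotically on convex codecells there. For two fixed-rate descriptions and squared error, the conclusion holds for every independent loss rate of at least $1/9$ and fails for loss rates below $0.0666$.

We have not determined the critical loss rate within this interval, or the constant $C$ below it. The results also do not assert that an optimal quantizer is exactly convex at a finite rate.

## Appendix A. Inequalities for a Single Codecell

*Proof of Lemma 1.* Consider the pairs $(x,x+t)$ with both points in $Z$. Map a pair to $x$ if $x+t/2\le a$, and to $x+t$ otherwise. The two images lie in $(-\infty,a-t/2]$ and $(a+t/2,\infty)$. Hence

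$$h_Z(t)\le|\{x\in Z:\ 2|x-a|\ge t\}| ,$$

with equality for an interval centered at $a$. Integrate with respect to $d(t^r)$. □

*Proof of Lemma 2.* Take $a=0$. Let $S_\pm=\{y>0:\pm y\in S\}$, with measures $s_\pm$, and put

$$m_\pm(t)=|S_\pm\cap(0,t]|,\qquad v_\pm(t)=|\{y\in S_\pm:\ y>t,\ y-t\notin S_\pm\}| .$$

Split the pairs counted by $h_S(t)$ into three classes. The positive pairs have measure $s_+-m_+(t)-v_+(t)$, and the negative pairs have measure $s_--m_-(t)-v_-(t)$. The pairs straddling 0 correspond to those $y\in(0,t)$ with $y\in S_+$ and $t-y\in S_-$. Their measure is at least $m_+(t)+m_-(t)-t$. Adding, we find $h_S(t)\ge s-t-v_+(t)-v_-(t)$. Since also $h_S\ge0$,

$$\big((s-t)_+-h_S(t)\big)_+\le v_+(t)+v_-(t).$$

For fixed $y$, the set $\{t\in(0,y):y-t\in S_\pm\}$ has measure $m_\pm(y)$. Since $rt^{r-1}$ is nondecreasing, the $d(t^r)$-measure of this set is at least $m_\pm(y)^r$. By Fubini's theorem,

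$$\int_0^\infty v_\pm(t)\,d(t^r)\le\int_{S_\pm}\big(y^r-m_\pm(y)^r\big)dy=\int_{S_\pm}y^rdy-\frac{s_\pm^{r+1}}{r+1}.$$

Add the two inequalities and use $s_+^{r+1}+s_-^{r+1}\ge2^{-r}s^{r+1}$. □

**Lemma 3.** If $r=2$ and (2) holds, there is a constant $\gamma$ such that $F(s)-sF(1)\ge\gamma s\ln s$ for all $s>0$.

*Proof.* Normalize $\omega_1=1$, so that $0\le\eta\le4$. Differentiation gives

$$\Big(\frac{F(s)}s\Big)'=\frac{\Gamma(s)}{6s},\qquad\Gamma(s)=s^2+\frac{J(s)}s,\qquad J(s)=3\int_0^{\min(s,1)}\eta(t)t^2dt .$$

It suffices to show that $\Gamma(s)-\Gamma(1)$ has the sign of $s-1$. Integration from 1 to $s$ then proves the lemma with $\gamma=\Gamma(1)/6$.

For $i\ge2$ and $m\le L$ we have $\binom{m-1}{i-1}\le\frac{m-1}{L-1}\binom{L-1}{i-1}$. Hence $\eta\le4(L-j)/(L-1)$ on $(\frac{j-1}L,\frac jL]$. Summation by parts gives

$$J(1)\le\frac4{(L-1)L^3}\sum_{j=1}^{L-1}j^3=\frac{L-1}L<1 .$$

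For $s\ge1$, it follows that $\Gamma(s)-\Gamma(1)=(s-1)(s+1-J(1)/s)\ge0$.

For $s\le1$, we have $J(s)\le\min(4s^3,1)\le s(1+s)$, using the first bound for $s\le5/8$ and the second for $s\ge5/8$. Since $J(1)\ge J(s)$,

$$\Gamma(s)-\Gamma(1)\le(1-s)\big(J(s)/s-1-s\big)\le0 .\qquad\square$$

**Lemma 4.** Let $S^<,S,S^>$ be any measurable partition of $\mathbf R$ with $|S|<\infty$. For every real $a$,

$$P(S,S^>)+P(S^<,S)\le\frac83+\int_S\big((x-a)^2-1\big)dx .$$

*Proof.* Take $a=0$ and denote the left side by $W$. Let

$$B=[-1,1],\qquad G=B\setminus S,\qquad O=S\setminus B,\qquad \delta(x)=\big||x|-1\big| .$$

Write $\langle U,V\rangle=P(U,V)+P(V,U)$, so that $\langle U,\mathbf R\rangle=2|U|$. The integral $\int_B\kappa(|x-y|)\,dy$ equals $1+\delta(x)^2$ for $x\in B$, and $1-\min(\delta(x),1)^2$ for $x\notin B$. In particular, $\langle B,B^c\rangle=4/3$. Substituting $1_S=1_B+1_O-1_G$ in $\langle S,S^c\rangle=2|S|-\langle S,S\rangle$ gives

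$$\langle S,S^c\rangle=\frac43+2\int_G\delta^2+2\int_O\min(\delta,1)^2+2\langle O,G\rangle-\langle O,O\rangle-\langle G,G\rangle .\tag{11}$$

Each point of $G$ belongs to exactly one of $S^<$ and $S^>$. Therefore

$$W\le\langle S,S^c\rangle-N,\qquad N=P(S,G\cap S^<)+P(G\cap S^>,S).\tag{12}$$

To bound $N$, fix $x\in G$ with $x\ge0$, and put $e(x)=\int_O\kappa(|x-y|)\,dy$. Every point of $O$ within distance 1 of $x$ lies to its right. So the part of $B\cup O$ to the right of $x$ has $\kappa$-weight $\delta(x)^2+e(x)$, which is at most 1. The part to the left has weight exactly 1. Both one-sided weights are thus at least $\delta(x)^2+e(x)$. The case $x<0$ is symmetric.

Since $S=(B\cup O)\setminus G$, and removing $G$ loses at most $2P(G,G)=\langle G,G\rangle$, we obtain

$$N\ge\int_G\delta^2+\langle O,G\rangle-\langle G,G\rangle .$$

Together with (11) and (12), this gives

$$W\le\frac43+\int_G\delta^2+2\int_O\min(\delta,1)^2+\langle O,G\rangle .\tag{13}$$

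If $x\in G$ and $y\in O$ are within distance 1, they lie on the same side of 0, and $\kappa(|x-y|)=2\delta(x)+2\delta(y)$. For a given point $z$ of either set, its possible partners in the other set have measure at most $(1-\delta(z))_+$. Hence

$$\langle O,G\rangle\le\int_{G\cup O}2\delta(1-\delta)_+ .$$

Insert this in (13). The integrand on $G$ becomes $2\delta-\delta^2=1-x^2$. The integrand on $O$ becomes $2\min(\delta,1)\le x^2-1$. Since $\int_B(1-x^2)\,dx=4/3$,

$$W\le\frac43+\int_G(1-x^2)\,dx+\int_O(x^2-1)\,dx=\frac83+\int_S(x^2-1)\,dx .\qquad\square$$

## Appendix B. Proofs of Theorems 1 and 2

The proof of Theorem 1 follows the usual passage from uniform to general sources in single-description theory [11], [12]. Both converses use the next lemma.

**Lemma 5.** Let $X$ be uniform on a set $\Omega$ with $0<|\Omega|<\infty$. For every $\mathbf Q$ there is a quantizer $\mathbf Q'$ for the uniform source on $[0,1]$, with the same side codecell probabilities, such that $\bar D(\mathbf Q)\ge|\Omega|^r\bar D(\mathbf Q')$. If $\mathbf Q$ is convex, so is $\mathbf Q'$.

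*Proof.* The distribution function $\psi$ of $X$ is Lipschitz with constant $1/|\Omega|$. Its quantile function $\psi^{-1}$ is increasing, carries the uniform law to the law of $X$, and satisfies $\psi(\psi^{-1}(u))=u$. Use the encoders $i_k\circ\psi^{-1}$ and the decoders $\psi\circ g_A$. □

We also use three standard facts.

a) If $f\ge0$ is integrable and has a finite moment of order greater than $r$, then $\|f\|<\infty$. The least single-description error with $N$ codecells, multiplied by $N^r$, tends to $\|f\|/(2^r(r+1))$ [11], [12, Theorem 6.2].

b) If $e$ is bounded and periodic and $f$ is integrable, then $\int f(x)e(Nx)\,dx$ tends to $\int f$ times the mean of $e$ as $N\to\infty$ (Fejér's lemma).

c) If $h(X)$ and $H(\lfloor X\rfloor)$ are finite, then $H(\lfloor X/\Delta-\theta\rfloor)+\ln\Delta\to h(X)$ as $\Delta\to0$, for each fixed $\theta$ [14].

*Proof of Theorem 1.* We treat unrestricted quantizers. Every construction below preserves convexity, so the same proof gives the convex limit with $c$ in place of $C$.

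*Upper bound.* Fix $\delta\in(0,1/2)$. Choose a quantizer on $[0,1]$ with $n$ side codecells and $(n/L)^r\bar D\le C+\delta$. Place $L$ copies of it side by side, each scaled by $1/L$. Shift the descriptions cyclically from one copy to the next, and use disjoint index sets for different copies. The result $\mathbf Q^0$ has $n$ codecells in every description and satisfies $n^r\bar D(\mathbf Q^0)\le C+\delta$.

Let $g$ be a positive step function on $[-V,V]$ with integral $1-2\delta$. Tile each step of width $w$ and height $g$ with $\lfloor Kgw/n\rfloor$ scaled copies of $\mathbf Q^0$, again with disjoint index sets. On each of the two tails, let all descriptions use the same optimal single-description quantizer with $\lfloor\delta K\rfloor$ codecells. Each description has at most $K$ codecells. By a) and b),

$$\limsup_{K\to\infty}K^r\bar D_K\le(C+\delta)\int_{-V}^Vfg^{-r}+b_L\delta^{-r}\big(\|f1_{x>V}\|+\|f1_{x<-V}\|\big).$$

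Approximate $f^{1/(r+1)}+\epsilon$ on $[-V,V]$, in $L^1$ and almost everywhere, by step functions bounded below by $\epsilon$. Normalize them and then let $\epsilon\to0$. By dominated convergence, the infimum of the integral over $g$ is at most $(1-2\delta)^{-r}\|f\|$. Letting $V\to\infty$ and then $\delta\to0$ gives the upper bound $C\|f\|$.

*Lower bound.* Choose disjoint compact sets $\Omega_1,\dots,\Omega_J$ of positive measure and constants $\phi_j>0$ such that $f\ge\phi_j$ on $\Omega_j$. Let $2\epsilon>0$ be smaller than all distances between these sets.

Take $K$-level quantizers $\mathbf Q^K$ with $\bar D(\mathbf Q^K)\le\bar D_K+K^{-r-1}$. Their distortions tend to 0 by the upper bound. Let $\Omega_j'$ consist of the points of $\Omega_j$ at which all $L$ side errors are at most $\epsilon$ in absolute value. Since $\omega_1>0$, Markov's inequality gives $|\Omega_j'|\to|\Omega_j|$.

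A side codecell can meet only one of the sets $\Omega_j'$. So if $n_j$ side codecells meet $\Omega_j'$, then $\sum_jn_j\le LK$. Lemma 5, definition (10) and Hölder's inequality give

$$\bar D(\mathbf Q^K)\ge C\sum_j\phi_j|\Omega_j'|^{r+1}\Big(\frac L{n_j}\Big)^r\ge\frac C{K^r}\Big(\sum_j\phi_j^{1/(r+1)}|\Omega_j'|\Big)^{r+1}.$$

Let $K\to\infty$. By inner regularity of Lebesgue measure, $\sum_j\phi_j^{1/(r+1)}|\Omega_j|$ can be made arbitrarily close to $\int f^{1/(r+1)}$. □

*Proof of Theorem 2.* For the staggered quantizer of step $\Delta$, facts b) and c) give $\Delta^{-2}\bar D\to c$ and $H(i_k(X))+\ln\Delta\to h(X)$. This proves achievability.

For the converse, let $Y=Uf(X)$, where $U$ is uniform on $(0,1)$ and independent of $X$. Given $Y=y$, the source is uniform on $\Omega_y=\{f>y\}$, which has finite measure. Since $\mathbb E|\ln Y|<\infty$, the differential entropy of $\ln Y$ is bounded above. Thus

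$$I(X;Y)=h(\ln Y)-h(\ln U)<\infty,\qquad\mathbb E\ln|\Omega_Y|=h(X|Y)=h(X)-I(X;Y).$$

Let $\mathbf Q$ have average rate at most $R$. Apply Lemma 5 and Proposition 1 ii) conditionally on $Y=y$, and then Jensen's inequality:

$$\bar D(\mathbf Q)\ge c\exp\Big(2\,\mathbb E\ln|\Omega_Y|-\frac2L\sum_kH(i_k(X)|Y)\Big).$$

By data processing, $H(i_k(X)|Y)\le H(i_k(X))-I(Q_{\{k\}}(X);Y)$. Hence

$$e^{2R}\bar D(\mathbf Q)\ge c\,e^{2h(X)}\exp\Big(\frac2L\sum_k\big[I(Q_{\{k\}}(X);Y)-I(X;Y)\big]\Big).$$

Along any near-optimal sequence with $R\to\infty$, the distortion tends to 0. Since $\omega_1>0$, each pair $(Q_{\{k\}}(X),Y)$ converges in distribution to $(X,Y)$. Mutual information is lower semicontinuous under this convergence [16], so each bracket has nonnegative lower limit. □
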